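# Pluralistic Curation Doesn't Need Infinite Pools: Convergence and Collapse of Generative Retraining with Finitely Many Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on its own outputs can stay diverse if each output is chosen from $K$ candidates by a randomly drawn reward. Falahati et al. (2026) proved this for $K=\infty$, assuming separated basins and a domination condition along the whole trajectory. We treat finite $K$, arbitrary bounded rewards and arbitrary initial models. For every $K\ge3$ there is an equilibrium whose reward distributions are uniquely determined. With two rewards of weights $q$ and $1-q$, retraining converges to it once $K\min(q,1-q)$ exceeds an absolute constant. With any number of rewards, it converges if $K$ is large relative to the reward range, or if a fraction $\frac1{K-1}+\frac1K$ of the samples is left uncurated. With an uncurated fraction below $\frac1{K-1}$, it can fail to converge from almost every start. Convergence holds outside a set of rounds of density zero, and along all rounds under a finiteness condition that covers every finite output space. We also give a necessary and sufficient condition for collapse.

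## 1 Introduction

Curated model outputs are now a common source of training data. Ferbach et al. (2024) showed that repeated curation by one reward concentrates a model on the maximizers of that reward. Falahati et al. (2026) showed that randomizing between rewards can prevent this. Their main theorem says that subsequential limits are mixtures over two high-reward basins, and it confines the mixture weight to an interval.

That analysis uses an infinite candidate pool. It also assumes that everything outside the two basins shrinks at every round, which is a hypothesis about the trajectory under study. An actual curator sees finitely many candidates, and the update then depends on the entire distribution of each reward. Where does this loop go, and does it settle at all?

We show that its only possible limits are the symmetric equilibria of a $K$-player game, which Cai and Zheng (2026) studied in a different context. We then give conditions for global convergence that place no restriction on the geometry of the rewards. Appendix A compares these results with earlier work.

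**Relevance to AI Alignment.** The pool size decides which preferences survive. With an infinite pool and well-separated basins, each group keeps a share close to its weight. With a finite pool, a group of weight at most $1/K$ can lose its basin entirely, however large the separation.

Our contributions are as follows.

**(1) Global convergence with a finite pool.** We identify the limiting reward distributions and prove convergence to them, without basins, domination or real data (Theorems 1 and 2). For two rewards, the required pool size does not depend on the rewards.

**(2) Exact collapse criterion and bargaining.** For every $K\ge3$, one explicit inequality decides whether the loop collapses (Theorem 3). Every equilibrium is a Nash bargaining solution among all attainable distributions (Proposition 4).

**(3) Instability.** For every finite $K\ge3$, the fully curated loop can fail to converge. We determine the uncurated fraction that restores convergence, exactly for local stability and within a factor of two globally (Theorem 5).

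## 2 Retraining with a Finite Pool

### 2.1 Retraining Dynamics

**Setup.** Let $p_0$ be any probability measure on a measurable space $\mathcal X$. Let $r_1,\dots,r_M$ be bounded measurable rewards, with weights $q_i>0$ that sum to one. Put $B=\max_i(\sup r_i-\inf r_i)$. Fix $K\ge3$ and write $m=K-1$.

**Sampling and selection.** Draw $K$ independent candidates from $p_t$, and independently draw an index $i$ with probability $q_i$. Keep one candidate, chosen with probability proportional to $e^{r_i}$.

**Retraining.** The next model is the law of the training data. A fraction $\lambda\in[0,1)$ of these data are uncurated samples from $p_t$, and the remaining fraction $\eta=1-\lambda$ are curated. The case $\lambda=0$ is exactly the finite-pool loop of Falahati et al. No real data are used for any $\lambda$.

**Reward coordinates.** Selection depends on $x$ only through $u(x)=(e^{r_1(x)},\dots,e^{r_M(x)})$. Let $\mu_t$ be the law of $u(x)$ under $p_t$, and let $U\subset(0,\infty)^M$ be the compact support of $\mu_0$. Let $d$ metrize weak convergence on the set $\mathcal P(U)$ of probability measures on $U$. For $\mu\in\mathcal P(U)$, define

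$$H_i^\mu(u)=\mathbb E\,\frac{Ku_i}{u_i+Y_1+\dots+Y_m},\qquad W_\mu=\sum_iq_iH_i^\mu ,$$

where the $Y_j$ are independent draws from the $i$-th marginal of $\mu$. The loop is

$$\mu_{t+1}=T\mu_t,\qquad T\mu=(\lambda+\eta W_\mu)\,\mu ,$$

and $p_t$ is multiplied by the same factor.

Write $Z_i(\mu)=\int u_i\,d\mu$ and $\bar u_i=\max_Uu_i$. We use the following elementary facts.

- The function $H_i^\mu(u)$ is jointly continuous, is at most $K$, and satisfies $\int H_i^\mu\,d\mu=1$.
- It is strictly increasing in $u_i$, while $H_i^\mu/u_i$ is decreasing.
- By Jensen's inequality, $H_i^\mu\ge Ku_i/(u_i+mZ_i(\mu))$.
- Rescaling a coordinate $u_i$ does not change the loop.

**Definition 1 (Equilibrium and consensus).** A measure $\pi\in\mathcal P(U)$ is an *equilibrium* if $W_\pi\le1$ on $U$. The set of equilibria is denoted $\mathcal E$. A point $u^\circ\in U$ is a *consensus point* if $\delta_{u^\circ}\in\mathcal E$, that is, if

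$$\sum_iq_i\,\frac{Ku_i}{u_i+(K-1)u_i^\circ}\le1\qquad\text{for all }u\in U.\tag{1}$$

Since $\int W_\pi\,d\pi=1$, an equilibrium has $W_\pi=1$ on its support and is fixed by $T$.

## 3 Theoretical Results

The argument has four parts. (i) Two identities compare any model with an equilibrium. (ii) They show that the model gains likelihood under the equilibrium, over one round or two. (iii) The total gain is sublinear in time, which forces convergence and yields the collapse criterion. (iv) A cyclic construction shows that some condition is necessary. All proofs are in Appendix B.

### 3.1 Curation as a Race

Give each candidate an exponential clock of rate $u_i$. The first clock to ring selects a candidate with the required probabilities. With $\phi_i^\mu(s)=\int e^{-su_i}d\mu$, this gives

$$H_i^\mu(u)=K\int_0^\infty u_ie^{-su_i}\phi_i^\mu(s)^m\,ds.\tag{2}$$

Fix an equilibrium $\pi$ and put $h_i=H_i^\pi$. The winner $X$, the active reward $I$ and the winning time $S$ have joint law

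$$\pi(du)\;q_i\,Ku_ie^{-su_i}\phi_i^\pi(s)^m\,ds.\tag{3}$$

From now on, $\mathbb E$ refers to this law. Note that $X\sim\pi$ and $\Pr(I=i)=q_i$.

**Lemma 1 (Race identities).** *For $\mu\in\mathcal P(U)$, let $R=\phi_I^\mu(S)/\phi_I^\pi(S)$. Then*

$$W_\mu(X)=\mathbb E[R^m\mid X],\qquad \mathbb E[m(R-1)\mid I=i]=1-\int h_i\,d\mu .$$

*In particular, $G:=m(\mathbb ER-1)=\int(1-W_\pi)\,d\mu\ge0$.*

**Theorem 1 (Uniqueness of reward distributions).** *Equilibria exist, and they all have the same one-dimensional marginals. Every $\mu\in\mathcal P(U)$ with these marginals is an equilibrium. If $M=2$, the equilibrium is unique.*

Hence $h_i$ and $W_*:=W_\pi$ do not depend on the choice of $\pi$. Every equilibrium is supported on the *contact set*

$$\mathcal C=\{u\in U:W_*(u)=1\}.$$

This set takes over the role of the basins, and it is determined by the problem itself.

### 3.2 Each Preference Keeps a Share

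**Lemma 2 (Share bound).** *If $\hat q_i:=\frac{Kq_i-1}{K-1}$ is positive, then every equilibrium satisfies*

$$Z_i(\pi)\ge\hat q_i\,\bar u_i,\qquad h_i(u)\ge\frac{\hat q_i}{q_i}\,\frac{u_i}{Z_i(\pi)}\quad\text{on }U.$$

*Consequently, $\pi(u_i>\kappa\bar u_i)\ge(\hat q_i-\kappa)/(1-\kappa)$ for every $\kappa\in(0,1)$.*

The last inequality has the form of the leakage bound of Falahati et al., with $\hat q_i$ in place of $q_i$.

### 3.3 Convergence Without Basins

The one-round gain in log-likelihood under $\pi$ is

$$\Psi(\mu)=\int\log(\lambda+\eta W_\mu)\,d\pi .$$

We control it under any one of the following conditions, where $C_0$ is an absolute constant.

- **(a)** $M=2$, $\lambda=0$ and $K\min(q_1,q_2)\ge C_0$.
- **(b)** $K\ge3+(2+B)e^B$.
- **(c)** $\lambda\ge\frac1{K-1}+\frac1K$.
- **(d)** A consensus point exists.

Conditions (b)–(d) allow any $M$. Conditions (b) and (d) allow any $\lambda$, including $0$.

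**Lemma 3 (Drift).** *Let $\pi\in\mathcal E$ and $\mu\in\mathcal P(U)\setminus\mathcal E$. Under (b), (c) or (d), $\Psi(\mu)>0$. Under (a), either $\Psi(\mu)>0$ or $\Psi(T\mu)>2|\Psi(\mu)|$.*

Thus, under (a), any loss is more than repaid in the next round. This leads to the main result.

**Theorem 2 (Global convergence).** *Assume one of (a)–(d). For every $p_0$, the following hold.*

1. *We have $\frac1t\sum_{s<t}d(\mu_s,\mathcal E)\to0$. Hence, along a set of rounds of density one, the law of each reward converges to its equilibrium law. For $M=2$, so does the joint law.*
2. *Uniformly on $U$,*
$$\frac1t\log\frac{d\mu_t}{d\mu_0}\to\log(\lambda+\eta W_*).$$
*Hence the mass of any closed set disjoint from $\mathcal C$ decays exponentially.*
3. *If $\mathcal C$ is finite, then $d(\mu_t,\mathcal E)\to0$ along all rounds.*
4. *If $U$ is finite, then $p_t$ converges in total variation to $\sum_{v\in U}\pi(v)\,p_0(\cdot\mid u=v)$ for some $\pi\in\mathcal E$.*

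**Remark (Infinite pools).** For $K=\infty$ and $\lambda=0$, the multiplier is $W_\mu=\sum_iq_iu_i/Z_i(\mu)$. The loop is then the portfolio algorithm of Cover (1984), and every limit point maximizes

$$\Phi(\mu)=\sum_iq_i\log Z_i(\mu)$$

over $\mathcal P(U)$. We claim no novelty for this case. Appendix B.4 includes the short argument.

### 3.4 Collapse and Bargaining

We say that the loop *collapses to* $u^\circ$ if $\frac1t\sum_{s<t}d(\mu_s,\delta_{u^\circ})\to0$.

**Theorem 3 (Collapse criterion).** *For every $K\ge3$, $M$ and $\lambda$, the loop collapses to $u^\circ$ if and only if (1) holds.*

*If no consensus point exists and one of (a)–(c) holds, then the reward variances converge along the rounds given by Theorem 2, and at least one limit is positive. For $M=2$, both are positive.*

**Proposition 4 (Weighted Nash bargaining).** *Every equilibrium $\pi$ maximizes $\prod_i(\int h_i\,d\mu)^{q_i}$ over all $\mu\in\mathcal P(U)$. If $Kq_i\ge2$ for all $i$, then also*

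$$\Phi(\pi)\ge\max_{\mathcal P(U)}\Phi-\frac{2(M-1)}K .$$

With disagreement point zero, $\pi$ is therefore an exact bargaining solution when utilities are win rates against $\pi$. It is an approximate one for the utilities $e^{r_i}$, with an error that does not depend on the rewards.

### 3.5 Finite Pools Can Destabilize the Loop

**Theorem 5 (Stability threshold).** *Fix $K\ge3$.*

1. *If $\lambda<\frac1{K-1}$, there are a finite $\mathcal X$ and finitely many equally weighted rewards such that $p_t$ has no limit for Lebesgue-almost every $p_0$. In this example the equilibrium is unique, has full support and is linearly unstable.*
2. *If $\lambda>\frac1{K-1}$, $U$ is finite and $\pi\in\mathcal E$ has full support, then every orbit that starts close enough to $\pi$ stays close to $\pi$ and converges to an equilibrium.*

In particular, the dependence on $B$ cannot be removed from (b), and (c) is optimal within a factor of two.

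## 4 Examples

**Two plateaus.** Let $U=\{(1,\kappa),(\kappa,1)\}$ with $0<\kappa<1$, and let the weights be $(q,1-q)$. By Theorem 3, the first plateau disappears exactly when

$$q\le\frac{1+(K-1)\kappa}{K(1+\kappa)} .$$

The right side exceeds $1/K$ for every $\kappa$. So the infinite-pool conclusion that the basin weight tends to $q$ as separation grows can fail at every fixed $K$.

**Quadratic rewards.** Take $r_i(x)=-\|x-c_i\|^2$ with $c_1\ne c_2$, as in the synthetic experiments of Falahati et al. Let the support of $p_0$ be a compact convex set containing both centers. Points of $\mathcal C$ are Pareto optimal in $U$, so they come from the segment $[c_1,c_2]$. Along the line through the centers, $W_*$ is real-analytic and tends to $0$ at infinity. Hence $\mathcal C$ is finite, and part 3 of Theorem 2 applies at every separation.

## 5 Conclusion

The long-run behavior of pluralistic curation is governed by the equilibrium of a $K$-player game. That equilibrium determines whether the model collapses and, under (a)–(d), how the rewards are distributed in the limit.

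We leave three questions open:

- whether the exceptional rounds can be removed when $\mathcal C$ is infinite;
- whether two rewards converge for every $K\ge3$ at $\lambda=0$;
- where the global threshold lies between $\frac1{K-1}$ and $\frac1{K-1}+\frac1K$.

We have not computed $C_0$. All results concern exact retraining at the population level.

## Impact Statement

This work is theoretical. It suggests that designers of curation pipelines should choose the pool size with the smallest group they wish to represent in mind.

# Appendix

## A Related Work

**Self-Consuming Models.** The model comes from Ferbach et al. (2024), and its pluralistic form from Falahati et al. (2026). The latter bound the one-round error of the infinite-pool approximation by $O(\sqrt{\log K/K})$, which does not determine the long-run behavior. Zhao et al. (2025) prove finite-pool convergence for one common reward with stationary noise, and a contraction when reference data have weight above $(K-1)/K$. Wei et al. (2026) prove a contraction for one drifting preference, given enough reference data. To our knowledge, finite-pool convergence for competing rewards without reference data was not known.

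**Infinite Pools and the Nash Product.** The infinite-pool update is the EM iteration for mixture weights. Its convergence is classical (Cover, 1984; Csiszár and Tusnády, 1984; Chung and Lindsay, 2015). Brandl et al. (2020) discuss it as a dynamic for the Nash product rule. The use of relative entropy from the limit comes from this literature.

**Game-Theoretic Approaches.** On finite spaces, our equilibria are the symmetric equilibria of the alignment game of Cai and Zheng (2026). They are also related to stable lotteries (see Charikar et al., 2025). Cai and Zheng give no-regret guarantees and show that a limit of gradient self-play, if one exists, is an equilibrium. Their last-iterate theorem concerns a different, two-player formulation. Frongillo et al. (2026) obtain corrections of order $1/K$, similar to Lemma 2, for position games.

Laslier and Laslier (2013) show that an urn reinforced by tournament comparisons converges with three samples and can cycle with two. Their choice rule differs from ours, and their step sizes vanish. Non-convergence of pairwise selection maps goes back to Zakharevich (1978).

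**Techniques.** Representation (2) is standard (see Caron and Doucet, 2012). Case (b) of Lemma 3 is an inequality of reverse hypercontractive type, in the spirit of Mossel et al. (2013). Part 3 of Theorem 2 uses a standard attractor argument (see Benaïm, 1999), and Theorem 5 ends with the usual unstable-cone argument. We prove the versions that we need.

## B Proofs

### B.1 Notation

Fix $\pi\in\mathcal E$ and $\mu\in\mathcal P(U)$.

| Symbol | Meaning |
|---|---|
| $R,\ G$ | as in Lemma 1 |
| $V$ | $W_\mu(X)^{1/m}$ |
| $\xi,\ y$ | $\phi_i^\pi(s)$ and $\phi_i^\mu(s)$, for a fixed $i$ |
| $D(z,V)$ | $z^mV^{1-m}-mz+(m-1)V$, which is nonnegative for $z\ge0$ |

As $s$ decreases from $\infty$ to $0$, the point $(\xi,y)$ moves from $(0,0)$ to $(1,1)$, and both coordinates strictly increase. Given $I=i$, the variable $\xi$ has density $K\xi^m$ on $(0,1)$, and $R=y/\xi$.

### B.2 Equilibria

**Proof of Lemma 1.** The first identity follows from (2), (3) and $W_\pi(X)=1$. For the second, integrate by parts:

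$$m\,\mathbb E[R\mid I=i]=K\int y\,d(\xi^m)=K-K\int\xi^m\,dy=K-\int h_i\,d\mu.\qquad\square$$

**Proof of Theorem 1.** Assign to each $\mu$ the set of probability measures on $\arg\max_UW_\mu$. This correspondence has nonempty convex values and a closed graph on the compact convex set $\mathcal P(U)$. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $\pi$. Then $\max W_\pi=\int W_\pi\,d\pi=1$, so $\pi\in\mathcal E$.

For any $\mu$, Lemma 1 gives

$$\int W_\mu\,d\pi=\mathbb ER^m\ge(\mathbb ER)^m\ge1.\tag{4}$$

Since $m\ge2$, equality throughout forces $R\equiv1$. By uniqueness of Laplace transforms, $\mu$ and $\pi$ then have the same marginals. If $\mu\in\mathcal E$, the left side of (4) is at most $1$, so equality holds. Conversely, $W_\mu$ depends only on the marginals of $\mu$. Thus $\mu\in\mathcal E$ if and only if $R\equiv1$.

Finally, $W_*$ is strictly increasing in each coordinate. For $M=2$, each coordinate is therefore injective on $\mathcal C$, and one marginal determines $\pi$. $\square$

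**Proof of Lemma 2.** Evaluating at a point with $u_i=\bar u_i$ gives

$$1\ge q_ih_i\ge \frac{q_iK\bar u_i}{\bar u_i+mZ_i(\pi)},$$

which is the first bound. Substituting it into $h_i\ge Ku_i/(\bar u_i+mZ_i(\pi))$ gives the second. For the third, note that $Z_i(\pi)\le\bar u_i\big(\kappa+(1-\kappa)\,\pi(u_i>\kappa\bar u_i)\big)$. $\square$

### B.3 Proof of Lemma 3

Case (d) follows from (4) with $\pi=\delta_{u^\circ}$, which is the only equilibrium by Theorem 1. For (a) and (b) we use the following consequence of Lemma 1:

$$\mathbb ED(R,V)=m(\mathbb EV-\mathbb ER).\tag{5}$$

**Case (b).** Since $\log(\lambda+\eta W)\ge\eta\log W$, it suffices to show that $\mathbb E\log V>0$.

Scale so that $1\le u_i\le\Lambda:=e^B$. The law (3) is then at least $\pi(du)\,q_iKe^{-K\Lambda s}ds$. This is $\Lambda^{-1}$ times a probability measure under which $X\sim\pi$ is independent of $(I,S)$. With $\bar V=(\mathbb EV^{1-m})^{-1/(m-1)}$, it follows that

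$$\mathbb ED(R,V)\ge\Lambda^{-1}\min_{z\ge0}\mathbb ED(z,V)=\Lambda^{-1}(m-1)(\mathbb EV-\bar V).$$

Put $\alpha=\frac{m-1}{m\Lambda}$, $Y=\log(V/\bar V)$ and $f(z)=e^z-1-z$. By (5),

$$1\le\mathbb ER\le\bar V\big(1+(1-\alpha)\,\mathbb E(e^Y-1)\big).$$

Hence $\log\bar V\ge-(1-\alpha)\big(\mathbb EY+\mathbb Ef(Y)\big)$, and so

$$\mathbb E\log V\ge\alpha\,\mathbb EY-\mathbb Ef(Y).$$

We have $\max W_\mu\le\Lambda\min W_\mu$, so $|Y|\le B/m\le1$ and $f(Y)\le\frac34Y^2$. Also, $\mathbb Ee^{-(m-1)Y}=1$ and $f(z)\ge z^2/(2+|z|)$. Therefore

$$(m-1)\,\mathbb EY=\mathbb Ef\big(-(m-1)Y\big)\ge\frac{(m-1)^2}{2+B}\,\mathbb EY^2 .$$

Since $(m-1)^2/m\ge K-3\ge(2+B)\Lambda$, we obtain $\mathbb E\log V\ge\frac14\mathbb EY^2$. If $\mathbb E\log V=0$, then $V$ is constant and equal to $1$. Equality then holds in (4), so $\mu\in\mathcal E$. $\square$

**Case (c).** Let $g(t)=\log(\lambda+\eta t^m)-\eta m(t-1)$. The conditional Jensen inequality gives

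$$\Psi(\mu)\ge\eta G+\mathbb Eg(R).\tag{6}$$

The function $g$ is negative for large $t$. We compensate for this using the monotonicity of $y$.

The derivative $g'(t)$ has the sign of $t^{m-1}-\lambda-\eta t^m$. This polynomial vanishes at $1$, increases up to $\frac{m-1}{m\eta}>1$, and decreases afterwards. Hence $g>0$ on $(0,1)$, and

$$\omega(R):=\int_1^{\max(R,1)}g'(t)\,t^{-K}dt$$

first strictly increases and then strictly decreases on $(1,\infty)$. The substitution $z=t^{-m}$ and Jensen's inequality give

$$\frac{\omega(\infty)}\eta+1=\int_0^1\frac{z^{1/m}\,dz}{\eta+\lambda z}\ge\frac m{m+1}\Big(1-\frac{\lambda m}{2m+1}\Big)^{-1}\ge1,$$

where the last step is condition (c). So $\omega>0$ on $(1,\infty)$.

Let $F(R)=K\int_1^{\max(R,1)}g(t)\,t^{-K-1}dt$. This function is bounded and $C^1$, and integration by parts gives $\omega=F+gR^{-K}$ for $R\ge1$. Along the curve $(\xi,y)$,

$$d\big(y^KF(R)\big)=Ky^m\omega(R)\,dy-K\xi^mg(R)\mathbf 1_{R>1}\,d\xi .$$

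The function $y^KF(R)$ vanishes at both ends of the curve. Therefore

$$\mathbb E[g(R)\mid I=i]=\mathbb E[g(R)\mathbf 1_{R<1}\mid I=i]+K\int y^m\omega(R)\,dy .$$

Both terms are nonnegative, and they vanish for every $i$ only if $R\equiv1$. $\square$

**Case (a).** Let $q_1\le q_2$ and $n=Kq_1$. Constants in $\lesssim$ and $O(\cdot)$ are absolute. Each $o(1)$ is bounded by a function of $n$ alone that tends to $0$, and we take $n$ large.

*Step 1: normalization.* Scale so that $Z_i(\pi)=1$. Lemma 2 and $W_*\le1$ give

$$u_i\le\frac2{q_i}\le m,\qquad\Big(1-\frac1{Kq_i}\Big)u_i\le h_i\le\frac1{q_i},\qquad\int|h_i-u_i|\,d\pi\le\frac2{Kq_i}.\tag{7}$$

The last bound uses that $h_i$ and $u_i$ both have mean $1$ under $\pi$.

The $i$-th marginal of $\pi$ has second moment at most $2/q_i$. By Chernoff's bound for nonnegative variables, a sum of $m$ independent draws from it is below $m/2$ with probability at most $e^{-mq_i/16}$. Hence

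$$q_ih_i\le3q_iu_i+Kq_ie^{-mq_i/16}=3q_iu_i+o(1),$$

and so $q_1u_1+q_2u_2\ge\frac14$ on $\mathcal C$.

Since $H_i^\mu\ge u_i/\bar u_i\ge q_iu_i/2$, we get $1/K\le q_1/8\le W_\mu\le K$ on $\mathcal C$. Put

$$\sigma=m(R-1),\qquad v=m(V-1).$$

Then $V\in[\frac12,2]$ and $|v|\le2\log K$.

*Step 2: a bound valid for every $\mu$.* Let $\chi(z)=z^2/(1+|z|)$. It is even and convex, and $\chi(z+z')\le2\chi(z)+2\chi(z')$. Put $\mathcal D=\mathbb E\chi(\sigma-v)$.

We have $D(R,V)=V\psi((\sigma-v)/V)$, where $\psi(z)=(1+z/m)^m-1-z$. The function $\psi$ is convex on $[-m,\infty)$, with $\psi(0)=\psi'(0)=0$ and $\psi''\ge1/e$ on $[-1,1]$. So $\psi\ge\chi/6$ and $D(R,V)\ge\chi(\sigma-v)/12$. By (5),

$$\Psi(\mu)=G+\mathbb ED(R,V)-m\,\mathbb E(V-1-\log V)\ge G+\frac{\mathcal D}{12}-\frac2m\,\mathbb Ev^2 .$$

For $\tau\in[0,1]$, let $\sigma_i(\tau)$ be the value of $\sigma$ at $(I,S)=(i,\tau/m)$. Define $b_i$, $\rho_i$ and $\beta\ge0$ by

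$$b_i=\int_0^1\sigma_i\,d\tau,\qquad\rho_i=\int_0^1|\sigma_i-b_i|\,d\tau,\qquad q_1\beta^2=q_1b_1^2+q_2b_2^2 .$$

Since $\phi_i^\pi(s)\ge e^{-s}$, the law (3) is at least $e^{-2}q_iu_i\,\pi(du)\,d\tau$ on this window. Jensen's inequality in $\tau$ gives the first bound below. The second follows from it by writing $\sigma_i-b_i=(\sigma_i-v)+(v-b_i)$:

$$\sum_iq_i\int u_i\,\chi(v-b_i)\,d\pi\lesssim\mathcal D,\qquad\sum_iq_i\,\chi(\rho_i)\lesssim\mathcal D.\tag{8}$$

Treating $|v|\le2|b_i|$ and $|v|>2|b_i|$ separately shows that $v^2\lesssim b_i^2+\chi(v-b_i)\log K$. Since $q_1u_1+q_2u_2\ge\frac14$ on $\mathcal C$,

$$\mathbb Ev^2\lesssim q_1\beta^2+\mathcal D\log K .$$

Therefore, for every $\mu\in\mathcal P(U)$,

$$\Psi(\mu)\ge G+\frac{\mathcal D}{20}-O\Big(\frac{q_1\beta^2}K\Big).\tag{9}$$

*Step 3: a loss occurs only when the low moments nearly agree.* Assume from now on that $\mu\notin\mathcal E$ and $\Psi(\mu)\le0$. Put $\epsilon=q_1\beta$. Step 2 gives

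$$|\Psi(\mu)|+G+\mathcal D\lesssim\frac{q_1\beta^2}K=\frac{\epsilon^2}n,\qquad\mathbb Ev^2\lesssim q_1\beta^2.\tag{10}$$

Here $\beta>0$, since otherwise $\sigma=v=0$ and $\mu\in\mathcal E$.

Let $A_{ik}=\int u_i^k\,d(\mu-\pi)$. Taylor's formula and (7) give

$$\phi_i^\pi(\tau/m)\,\sigma_i(\tau)=-A_{i1}\tau+\frac{A_{i2}}{2m}\tau^2+O\Big(\frac{1+|A_{i1}|}{(Kq_i)^2}\Big),$$

and $\phi_i^\pi(\tau/m)=1+O(1/m)$. The coefficients of the quadratic $b_i+A_{i1}\tau-\frac{A_{i2}}{2m}\tau^2$ are bounded by a constant times its $L^1[0,1]$ norm. After absorbing the terms $|b_i|/m$ and $|A_{i1}|/(Kq_i)^2$, we obtain

$$|b_i|+|A_{i1}|+\frac{|A_{i2}|}m\lesssim\rho_i+(Kq_i)^{-2}.\tag{11}$$

Let $j$ maximize $q_jb_j^2$. By (7), $|\sigma_j|\lesssim1/q_j$ on the window. So (8) and (10) give

$$\rho_j^2=(1+\rho_j)\chi(\rho_j)\lesssim \frac{b_j^2}{Kq_j}=o(b_j^2).$$

Then (11) yields $|b_j|\lesssim(Kq_j)^{-2}$. Hence $q_1\beta^2\lesssim q_j^{-3}K^{-4}\le q_1n^{-4}$, that is, $\beta\lesssim n^{-2}$. Applying (8), (10) and (11) with $i=1$ now gives

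$$\rho_1=o(\beta),\qquad A_{11}=o(1),\qquad q_1A_{12}=o(1).\tag{12}$$

*Step 4: the two rewards select almost disjoint outputs.* We claim that

$$\mathbb E|v-b_I|=o(\epsilon),\qquad\mathbb E|\sigma-b_I|=o(\epsilon).\tag{13}$$

By Jensen's inequality and (8), both $\mathbb E|\sigma-v|$ and $\sum_iq_i\int u_i|v-b_i|\,d\pi$ are $O(\sqrt{\mathcal D})=o(\epsilon)$. It remains to replace $u_i$ by $h_i$ in this sum. By (7), the function $q_i|h_i-u_i|$ is at most $2$ and has mean at most $2/K$. Since $|b_i|\le\beta$, Cauchy–Schwarz bounds the cost of the replacement by

$$O\Big(\sqrt{\mathbb Ev^2/K}+\beta/K\Big)=O(\epsilon/\sqrt n).$$

This proves (13).

As $\mathbb E\sigma=G=o(\epsilon)$, (13) gives $q_1b_1+q_2b_2=o(\epsilon)$. Therefore $\beta^2\le2b_1^2+o(\beta^2)$, and the difference $\delta:=b_1-b_2=b_1/q_2+o(\beta)$ satisfies

$$\beta/2\le|\delta|\le2\beta .$$

Given $X$, the event $I=1$ has probability $q_1h_1(X)$. Hence

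$$|\delta|\int q_1h_1(1-q_1h_1)\,d\pi\le\mathbb E|v-b_I|=o(q_1\beta),$$

which gives $q_1\int h_1^2\,d\pi=1-o(1)$. By (7) and (12), $q_1\int u_1^2\,d\mu\ge1-o(1)$. By Lemma 1 and (13), $z:=\int h_1\,d\mu=1+o(1)$. Using (7) and (12) once more,

$$q_1\int u_1(h_1-z)\,d\mu\ge1-q_1-o(1)\ge\tfrac13.\tag{14}$$

*Step 5: the update moves the mean of $u_1$.* Fix $i$ and put $a=1+b_i/m$. The function

$$\Xi(\xi,y)=\operatorname{sgn}(y-a\xi)\,\big(y^K-Ka^m\xi^my+ma^K\xi^K\big)$$

is $C^1$, with $\Xi(0,0)=0$ and $|\Xi(1,1)|=1-a^m(1-b_i)=O(b_i^2)$. Its differential is

$$d\Xi=K|y^m-a^m\xi^m|\,dy-a^m|\sigma-b_i|\,K\xi^m\,d\xi .$$

Integrating along the curve and using (2),

$$\int|H_i^\mu-a^mh_i|\,d\mu\le K\int|y^m-a^m\xi^m|\,dy=a^m\,\mathbb E\big[|\sigma-b_i|\,\big|\,I=i\big]+O(b_i^2).$$

Now sum over $i$ with weights $q_i$. We have $a^m=1+b_i+O(b_i^2)$, $\int h_i\,d\mu\le2$ and $\sum_iq_ib_i^2=o(\epsilon)$. So (13) gives

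$$W_\mu=(1+b_2)W_*+\delta q_1h_1+o(\epsilon)\quad\text{in }L^1(\mu).$$

Moreover, $\|1-W_*\|_{L^1(\mu)}=G=o(\epsilon)$ and $\int W_\mu\,d\mu=1$. Subtracting means yields

$$W_\mu-1=\delta q_1(h_1-z)+o(\epsilon)\quad\text{in }L^1(\mu).$$

Thus $\|W_\mu-1\|_{L^1(\mu)}\lesssim\epsilon$. By (7) and (14), the shift $\Delta:=\int u_1(W_\mu-1)\,d\mu$ satisfies $|\Delta|\ge\beta/7$.

*Step 6: the next round repays the loss.* Mark the quantities belonging to $T\mu$ with a prime. We have

$$\phi_i^\pi(\tau/m)\,(\sigma_i'-\sigma_i)(\tau)=m\int(e^{-\tau u_i/m}-1)(W_\mu-1)\,d\mu .$$

The right side is $O(\epsilon/q_i)$, so $\beta'\lesssim\beta$. For $i=1$, it equals $-\tau\Delta+O(\beta/n)$. With (12), this gives

$$\rho_1'\ge|\Delta|/4-o(\beta)\gtrsim\beta .$$

By (8), $\mathcal D'\gtrsim q_1\beta^2$. Then (9) gives $\Psi(T\mu)\gtrsim q_1\beta^2$, whereas $|\Psi(\mu)|\lesssim q_1\beta^2/K$ by (10). The claim follows once $n$ exceeds an absolute constant $C_0$. $\square$

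### B.4 Convergence, Collapse and Bargaining

**Lemma 4 (Sublinear growth).** *Let $L_t=\sum_{s<t}\log(\lambda+\eta W_{\mu_s})$, so that $\mu_t=e^{L_t}\mu_0$. Then $\max_UL_t=o(t)$. Moreover, if $\frac1t\sum_{s<t}d(\mu_s,\nu)\to0$, then $\nu\in\mathcal E$.*

*Proof.* By the monotonicity of $H_i^\mu$ and $H_i^\mu/u_i$, the function $L_t$ is $t$-Lipschitz for the metric $\max_i|\log(u_i/u_i')|$. By compactness, all $\delta$-balls centered in $U$ have $\mu_0$-mass at least some $c_\delta>0$. Since $\int e^{L_t}d\mu_0=1$,

$$0\le\max_UL_t\le t\delta-\log c_\delta\qquad\text{for every }\delta>0 .$$

In the second situation, $L_t/t\to\log(\lambda+\eta W_\nu)$, so $W_\nu\le1$. $\square$

**Proof of Theorem 2.** Write $\rho=d(\cdot,\mathcal E)$, and let $\Psi_t$ be the value of $\Psi$ at time $t$ along an orbit. Since $\Psi=0$ on $\mathcal E$, Lemma 3 gives $\Psi_{t+1}^+\ge2\Psi_t^-$ for all $t$. Hence

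$$\sum_{s<t}\Psi_s\ge\frac12\sum_{s<t}\Psi_s^+-\Psi_{t-1}^-.\tag{15}$$

Lemma 3 also shows that the continuous function $\Theta=\Psi^++\Psi^+\circ T$ is positive off $\mathcal E$. It is therefore bounded away from zero on each compact set $\{\rho\ge\delta\}$.

*Parts 1 and 2.* The left side of (15) equals $\int L_t\,d\pi\le o(t)$, and $\Psi$ is bounded. So the averages of $\Theta(\mu_s)$ tend to $0$, and hence so do those of $\rho(\mu_s)$. Part 2 follows because $W_\mu(u)$ is uniformly continuous and equals $W_*$ on $\mathcal E$.

*Part 4.* Consider any orbit $T^t\nu$, and any $\pi\in\mathcal E$ for which $k_t=\mathrm{KL}(\pi\,\|\,T^t\nu)$ is finite. Then $k_t=k_0-\sum_{s<t}\Psi_s\ge0$. By (15), $\sum_s\Psi_s^+<\infty$. Also,

$$k_t\le k_0+\Psi_{t-1}^-\le k_0+\tfrac12\Psi_t^+\le k_0+\tfrac12k_t .$$

Therefore

$$\rho(T^t\nu)\to0\qquad\text{and}\qquad k_t\le2k_0\ \text{ for all }t.\tag{16}$$

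If $U$ is finite, choose a limit point $\pi\in\mathcal E$ of $(\mu_t)$. Then $\mathrm{KL}(\pi\|\mu_t)\to0$ along a subsequence, and by (16) along the whole sequence. The conditional laws $p_t(\cdot\mid u=v)$ do not change with $t$, which proves part 4.

*Part 3.* Since $\mathcal C$ is finite, $\nu_k\to\pi$ within $\mathcal P(\mathcal C)$ implies $\mathrm{KL}(\pi\|\nu_k)\to0$. Fix $\varepsilon>0$. By compactness, (16) and Pinsker's inequality, there is $\delta\in(0,\varepsilon)$ with the following property: if $\nu\in\mathcal P(\mathcal C)$ and $\rho(\nu)\le\delta$, then $\rho(T^j\nu)<\varepsilon$ for all $j$, and $\rho(T^j\nu)\to0$.

Suppose that $\rho(\mu_t)>\varepsilon$ infinitely often. By part 1, there are $s_k\to\infty$ and $t_k>s_k$ such that

$$\rho(\mu_{s_k})\le\delta,\qquad\rho(\mu_t)>\delta\ \text{ for }s_k<t\le t_k,\qquad\rho(\mu_{t_k})>\varepsilon .$$

Pass to a subsequence with $\mu_{s_k}\to\nu$. By part 2, $\nu\in\mathcal P(\mathcal C)$. Choose $j\ge1$ with $\rho(T^j\nu)<\delta$. For large $k$, continuity of $T$ gives $\rho(\mu_{s_k+j})<\delta$, so $t_k<s_k+j$. It also gives $\rho(\mu_t)<\varepsilon$ for $s_k\le t\le s_k+j$. This is a contradiction. $\square$

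**Proof of Theorem 3.** Necessity of (1) follows from Lemma 4, and sufficiency from Theorem 2 under (d). Reward variances are continuous functions of the marginals, so they converge. Without a consensus point, $\pi$ is not a point mass, so some marginal is nondegenerate. For $M=2$ both are, because each coordinate is injective on $\mathcal C$. $\square$

**Proof of Proposition 4.** By the weighted AM–GM inequality,

$$\prod_i\Big(\int h_i\,d\mu\Big)^{q_i}\le\int W_*\,d\mu\le1,$$

with equality at $\mu=\pi$. Inserting the lower bound on $h_i$ from Lemma 2 gives

$$\Phi(\mu)-\Phi(\pi)\le\sum_iq_i\log\frac{q_i}{\hat q_i}\le\sum_i\frac{q_i(1-q_i)}{Kq_i-1}\le\frac{2(M-1)}K.\qquad\square$$

**The infinite pool.** Let $\pi$ maximize $\Phi$. First-order optimality gives $W_\pi\le1$, with equality $\pi$-almost everywhere. Two applications of Jensen's inequality give

$$\Phi(T\mu)-\Phi(\mu)\ge\int W_\mu\log W_\mu\,d\mu\ge0,\qquad\Psi(\mu)\ge\Phi(\pi)-\Phi(\mu).$$

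The proof of Lemma 4 applies unchanged. So the gap $\Phi(\pi)-\Phi(\mu_t)$ is nonincreasing and its averages tend to $0$. Hence it tends to $0$.

### B.5 Proof of Theorem 5

**Part 2.** The function $g$ in (6) has $g(1)=g'(1)=0$ and $g''(1)=\eta m(m\lambda-1)>0$. The ratio $R$ lies between the extreme values of $d\mu/d\pi$. So for $\mu$ near $\pi$, (6) gives $\Psi(\mu)>0$ unless $\mu\in\mathcal E$. Small sublevel sets of $\mathrm{KL}(\pi\|\cdot)$ are therefore invariant, and the proof of Theorem 2(4) applies inside them.

**Part 1.** We construct an equilibrium whose linearization has an eigenvalue outside the unit circle.

*Step 1: an instance built from a word.* Let $w(1),\dots,w(L)$ be a word in the $N$-th roots of unity in which every root occurs equally often. Put $\mathcal X=\{1,\dots,L\}$. Let $\mathcal G$ be the group of permutations $g$ of $\mathcal X$ for which $w\circ g$ is a constant multiple of $w$. It acts transitively. For $\theta>0$, take the equally weighted rewards

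$$r_g(x)=\theta\,g(x),\qquad g\in\mathcal G .$$

For the uniform law $\pi$, symmetry makes $W_\pi$ constant, so $\pi$ is an equilibrium. It is the only one by Theorem 1, because the rewards are injective.

On mean-zero functions, let $Jf=\frac d{dt}W_{(1+tf)\pi}\big|_{t=0}$, extended complex-linearly. The derivative of $T$ at $\pi$ is $\mathrm{Id}+\eta J$. Since $J$ commutes with $\mathcal G$, the ratio $Jw/w$ is $\mathcal G$-invariant, hence constant. Thus

$$Jw=\gamma w,\qquad\gamma=\int\bar w\,Jw\,d\pi .$$

Every reward contributes the same amount to this integral, so we may compute it with $r_{\rm id}$ alone.

The weight $H_{\rm id}^\mu(x)$ is a polynomial in $\mu$. As $\theta\to\infty$, its coefficients converge to those of $K\int_0^1\big(\mu\{1,\dots,x-1\}+t\mu(x)\big)^mdt$. With $\Gamma(\xi)=\int_0^\xi w(\lceil Lt\rceil)\,dt$, it follows that

$$\gamma\to\gamma_\infty=Km\int_0^1\xi^{m-1}\,\overline{\Gamma'}\,\Gamma\,d\xi .$$

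Since $\Gamma(0)=\Gamma(1)=0$, integration by parts gives

$$-2\operatorname{Re}\gamma_\infty=Km(m-1)\int_0^1\xi^{m-2}|\Gamma|^2\,d\xi .$$

*Step 2: a spiral word.* Let $N$ be even, $\zeta=e^{2\pi\mathrm i/N}$ and $c=1/(\zeta-1)$. The words

$$A=(\zeta^{N/2},\dots,\zeta^{N-1}),\qquad A'=(1,\zeta,\dots,\zeta^{N/2-1})$$

have sums $2c$ and $-2c$. Let $P_j$ list $1,\zeta,\dots,\zeta^{N-1}$ in order, each letter repeated $2j$ times. Started at $2jc$, the partial sums of $P_j$ trace the regular $N$-gon with center $0$ and vertices $2jc\zeta^l$.

For a multiple $k$ of $N!$, take the concatenation

$$w=A\,P_1^{k}\;A\,P_2^{k/2}\cdots A\,P_N^{k/N}\;(A')^N .$$

Every root occurs equally often, and the $N$ blocks $P_j^{k/j}$ have equal length. Put $\epsilon=2N|c|/L$. On the $j$-th block,

$$|\Gamma|\le\epsilon\frac jN,\qquad\operatorname{Im}\big(\overline{\Gamma'}\,\Gamma\big)=-\epsilon\frac jN\cos\frac\pi N .$$

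As $k\to\infty$ with $N$ fixed, the remaining letters occupy a vanishing fraction of $[0,1]$, and $|\Gamma|=O(\epsilon)$ there. Letting first $k\to\infty$ and then $N\to\infty$, we obtain

$$-2\operatorname{Re}\gamma_\infty\le\big(m(m-1)+o(1)\big)\epsilon^2,\qquad|\operatorname{Im}\gamma_\infty|=(m+o(1))\,\epsilon .$$

Hence

$$|1+\eta\gamma_\infty|^2-1\ge\eta m\epsilon^2\big(1-m\lambda-o(1)\big).$$

Since $m\lambda<1$, we can fix $N$, then $k$, and then $\theta$ so that $|1+\eta\gamma|>1$.

*Step 3: almost no orbit converges.* By Lemma 4, an orbit with a fully supported start can converge only to $\pi$.

Split the tangent space at $\pi$ as $E_+\oplus E_0$, according to whether the eigenvalues of $\mathrm{Id}+\eta J$ have modulus above $1$ or not. By Step 2, $E_+\ne0$. Choose $\delta>0$ and norms so that the derivative expands $E_+$ by a factor of at least $1+3\delta$, and $E_0$ by a factor of at most $1+\delta$. Use the maximum of the two norms. On a small closed ball around $\pi$, the nonlinear part of $T$ is $\delta$-Lipschitz.

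Suppose two points of this ball differ by $v_++v_0$, with $\|v_+\|\ge\|v_0\|$. Their images differ by $v_+'+v_0'$, where

$$\|v_+'\|\ge(1+2\delta)\|v_+\|\ge\|v_0'\|.$$

By iteration, two distinct points on one translate of $E_+$ cannot both stay in the ball forever. By Fubini's theorem, the closed set of points that do stay forever is Lebesgue-null.

Finally, $T$ is a polynomial map. Its Jacobian at a vertex of the simplex is diagonal with positive entries, so its Jacobian determinant is nonzero almost everywhere. Preimages of null sets under $T$ are therefore null. Hence the set of starting points whose orbits converge to $\pi$ is null. $\square$
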